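# Exact iteration complexity of the randomized subspace regularized Newton method for non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized subspace regularized Newton method is known to find an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. We ask what each dimension left out of the subspace costs, and we determine the order of the worst-case expected number of iterations for every subspace dimension $s<n$. For non-convex functions with Lipschitz gradient and Hessian, it is $\varepsilon^{-7/4}$ if one dimension is left out, $\varepsilon^{-2}/\log(1/\varepsilon)$ if two are, and $\varepsilon^{-2}$ otherwise. These are cases of one formula, in which the Lipschitz constant of the gradient is replaced by the geometric mean of the bounds on the $s$-th and $(s+1)$-st Hessian eigenvalues, divided by a logarithm. The same formula gives the local linear rate up to a factor that depends only on $s$.

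## 1. Introduction

Newton-type methods can need far fewer iterations than gradient methods, but each iteration solves a large linear system. Random subspace methods shrink this system, and one would like to know how much of the second-order advantage survives.

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth and need not be convex. The randomized subspace regularized Newton method (RS-RNM) of Fuji, Poirion and Takeda [7] draws a Gaussian matrix $P_k\in\mathbb R^{s\times n}$ and sets
$$x_{k+1}=x_k-t_kP_k^\top\big(P_k\nabla^2f(x_k)P_k^\top+\eta_kI_s\big)^{-1}P_k\nabla f(x_k).$$
They prove that $\|\nabla f(x_k)\|\le\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations, as for the full-space regularized Newton method (RNM) of Ueda and Yamashita [14]. They also find a local threshold: convergence is only linear in general, and their super-linear result needs $s$ to reach the rank of the Hessian.

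This suggests a dichotomy, in which a subspace is either large enough or gives first-order behavior. We test it by asking what happens when the subspace is short by one dimension, or by two. Let $\|\nabla^2f\|\le L$ and $f(x_0)-\inf f\le\Delta$, and let the Hessian be Lipschitz continuous. We prove that the worst-case expected number of iterations has the following order.

| $s=n-1$ | $s=n-2$ | $s\le n-3$ |
|---|---|---|
| $\sqrt L\,\Delta\,\varepsilon^{-7/4}$ | $L\Delta\,\varepsilon^{-2}/\log(1/\varepsilon)$ | $L\Delta\,\varepsilon^{-2}$ |

For a function of low effective dimension, $n$ can be replaced by that dimension. The exponent $7/4$ is the one known for accelerated gradient methods [2], although RS-RNM has neither momentum nor negative curvature steps. RNM itself can need order $\varepsilon^{-2}$ iterations. Thus discarding one random dimension improves its worst case.

The effect is not limited to large subspaces. If $\ell_j\ge\sqrt\varepsilon$ bounds the $j$-th largest Hessian eigenvalue, we show that the worst-case complexity has order
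$$\frac{\Delta}{\varepsilon^2}\cdot\frac{\sqrt{\ell_s\ell_{s+1}}}{1+\log(\ell_{s+1}/\ell_{s+2})}.\tag{1.1}$$
The constants may depend on $n$ and $s$, but not on the $\ell_j$. For example, if only $s$ eigenvalues can exceed $\ell$, then $L$ is replaced by $\sqrt{L\ell}$.

The intuition is as follows. The subspace contains a direction orthogonal to the top $s-1$ eigenvectors. The curvature along it is about $\ell_s\xi_s^2+\ell_{s+1}\xi_{s+1}^2+\cdots$, with Gaussian $\xi_j$, and progress along a flat valley is proportional to its reciprocal. Since $1/\chi^2_k$ has finite mean only for $k\ge3$, rare sketches supply most of the progress when one or two terms dominate. The main obstacle to a proof is negative curvature, which inflates $\eta_k$ and shortens the steps. We handle it with a potential function built on a sign symmetry of the sketch.

Section 2 reviews related work and proves three facts about Gaussian matrices. Section 3 recalls the algorithm. Section 4 proves the upper and lower bounds in (1.1), Section 5 treats the local rate, and Section 6 concludes.

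## 2. Preliminaries

**Notation.** Throughout, $1\le s<n$. The matrix $P\in\mathbb R^{s\times n}$ has independent $\mathrm N(0,1/s)$ entries and columns $p_j$, and $R=1+\|P\|_F$. We write $u_\pm=\max(\pm u,0)$ and apply this to symmetric matrices through their eigenvalues. For $u\ge v\ge w>0$, put
$$K(u,v,w)=\frac{\sqrt{uv}}{1+\log(v/w)}\in[w,u].$$

### 2.1. Related complexity results for random subspace methods

Bounds of order $\varepsilon^{-2}$ hold for a broad family of random subspace methods [3]. Subspace cubic regularization attains $O(\varepsilon^{-3/2})$ when the sketch embeds the gradient and the range of the Hessian [4]. For coordinate subspaces, the bound in [15] keeps a term of order $\varepsilon^{-2}$ for every fixed $s<n$. The $O(\varepsilon^{-3/2})$ theorem of [11] assumes that $n/s$ grows like a power of $1/\varepsilon$, whereas we fix $n$ and $s$. To our knowledge, neither the two intermediate regimes nor the matching lower bounds have appeared before.

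Classes defined by bounds on individual eigenvalues are studied in [6], for a method that computes leading eigenvectors. Our use of the logarithm of the gradient norm to count iterations follows [6, 12].

The local rate of subspace Newton methods is the smallest eigenvalue of an expected projection [8, 9, 10]. Let $a_1\ge\dots\ge a_n>0$ be the Hessian eigenvalues and $\tau_j=\sum_{i\ge j}a_i$. Volume sampling guarantees the rate $a_n/\tau_s$ [13]. For Gaussian sketches, Dereziński and Rebrova [5, Theorem 3.1] give a guarantee in terms of the randomized SVD error, and it never exceeds $sa_n/\tau_s$. Like them, we use rank-one update formulas.

The closest precedent for the geometric mean is an exact computation of Gower and Richtárik [9] for $n=2$ and $s=1$. It gives the rate $\sqrt{a_2}/(\sqrt{a_1}+\sqrt{a_2})$.

### 2.2. Properties of random projection

**Lemma 2.1.** Let $a_1,\dots,a_n>0$, $\sigma\ge0$, and $q_j=\mathbb E\big[p_j^\top(\sum_ia_ip_ip_i^\top+\sigma I_s)^{-1}p_j\big]$. If $a_i\ge a_j$, then $q_i\le q_j$ and $a_iq_i\ge a_jq_j$.

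*Proof.* The function $F(a)=\mathbb E\log\det(\sum_ia_ip_ip_i^\top+\sigma I_s)$ is symmetric and concave, and $\partial_jF=q_j$. By the Cauchy–Binet formula, the determinant is a polynomial in $a$ with nonnegative coefficients. Hence $F$ is convex in $(\log a_1,\dots,\log a_n)$. In each of the two coordinate systems, apply monotonicity of the gradient to $a$ and to the point with $a_i$ and $a_j$ exchanged. ∎

The next lemma is the source of the function $K$.

**Lemma 2.2.** Let $a_1\ge\dots\ge a_n>0$. Put $\tau_j=\sum_{i\ge j}a_i$ for $j\le n$, and $\tau_{n+1}=a_n$. Then $Z=p_n^\top(\sum_ja_jp_jp_j^\top)^{-1}p_n$ satisfies
$$\frac1{25\,K(\tau_s,\tau_{s+1},\tau_{s+2})}\le\mathbb EZ\le\frac{5s}{K(\tau_s,\tau_{s+1},\tau_{s+2})}.$$

*Proof.* Since $Z$ is invariant under scaling of $P$, we may take standard normal entries. For independent standard normal $\xi_j$, define
$$\Phi=\mathbb E\frac{\xi_n^2}{\sum_{j=s}^na_j\xi_j^2}=\frac12\int_0^\infty\frac{du}{\sqrt{D(u)}},\qquad D(u)=(1+a_nu)^2\prod_{j=s}^n(1+a_ju).$$
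We first show that $\Phi\le\mathbb EZ\le s\Phi$. Choose a unit vector $w$ orthogonal to $p_1,\dots,p_{s-1}$, depending only on these columns. The Cauchy–Schwarz inequality gives $Z\ge(w^\top p_n)^2/\sum_{j\ge s}a_j(w^\top p_j)^2$. Thus $\mathbb EZ\ge\Phi$.

Next let $Q=\sum_{j<n}a_jp_jp_j^\top$, so that $1/Z=a_n+1/(p_n^\top Q^{-1}p_n)$. By rotation invariance, $p_n^\top Q^{-1}p_n$ has the law of $\|p_n\|^2(Q^{-1})_{11}$. The number $1/(Q^{-1})_{11}$ is the squared distance from the first row of $(\sqrt{a_j}\,p_j)_{j<n}$ to the span of the other $s-1$ rows. Given these rows, it has the law of $\sum_{j=s}^{n-1}r_j\xi_j^2$, where $r_j\ge a_j$ by Cauchy interlacing. Hence
$$\mathbb EZ\le\mathbb E\frac{\|p_n\|^2}{a_n\|p_n\|^2+\sum_{j=s}^{n-1}a_j\xi_j^2}\le s\Phi,$$
where we split $\|p_n\|^2$ into its $s$ terms.

It remains to estimate $\Phi$. For $k\le3$, summing over ordered $k$-tuples of distinct factors shows that the coefficient of $u^k$ in $D$ is at least $\tau_s\cdots\tau_{s+k-1}/k!$. Use $k=1,2,3$ on the three intervals separated by $1/\tau_{s+1}$ and $1/\tau_{s+2}$. This gives
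$$\Phi\le\frac{\sqrt6}{2}\cdot\frac{4+\log(\tau_{s+1}/\tau_{s+2})}{\sqrt{\tau_s\tau_{s+1}}}\le\frac5K.$$
On $[1/(e\tau_{s+1}),1/\tau_{s+2}]$ we have $D(u)\le4e(1+e)^2\tau_s\tau_{s+1}u^2$. Integrating over this interval gives $\Phi\ge1/(25K)$. ∎

The last lemma holds for indefinite matrices and involves no condition number.

**Lemma 2.3.** For every symmetric $H\in\mathbb R^{n\times n}$ there is a random $Y\ge1$ such that
$$\|HP^\top v\|\le Y\|PHP^\top v\|\quad\text{for all }v\in\mathbb R^s,$$
and $\mathbb E\log Y$ is bounded in terms of $n$ and $s$ only. So is $\mathbb E(\log\|P_J^{-1}\|)_+$, where $P_J$ consists of the columns in a fixed set $J$ of size $s$.

*Proof.* The Carbery–Wright inequality [1, Theorem 8] states that a nonzero polynomial $q$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|q|\le u\|q\|_{L^2})\le Cku^{1/k}$, with $C$ absolute. All norms on the polynomials in $P$ of degree at most $2s$ are equivalent. Hence $\mathbb E(\log(1/|q|))_+$ is uniformly bounded over those $q$ that have a coefficient of modulus one. As $\|P_J^{-1}\|\le R^{s-1}/|\det P_J|$, the second claim follows.

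For the first claim, we may take $H=\operatorname{diag}(\lambda_j)$. If $\operatorname{rank}H<s$, choose $J$ containing all $j$ with $\lambda_j\neq0$, and take $Y=\max(1,\|P_J^{-1}\|)$. Otherwise, scale $H$ so that $\max_{|J|=s}|\prod_{j\in J}\lambda_j|=1$. With $S=PHP^\top$,
$$\det S=\sum_{|J|=s}\Big(\prod_{j\in J}\lambda_j\Big)(\det P_J)^2.$$
The coefficients of this polynomial are bounded. For a maximizing $J=\{j_1,\dots,j_s\}$, the coefficient of $\prod_iP_{ij_i}^2$ is $\pm1$. Its gradient in $P$ is $2\operatorname{adj}(S)PH$. Therefore $\|HP^\top S^{-1}\|\le C(n,s)R^{2s}/|\det S|$, and we take $Y=\max(1,\|HP^\top S^{-1}\|)$. ∎

## 3. Randomized subspace regularized Newton method

We study Algorithm 1 of [7] with gradient exponent $\gamma=1/2$, the value used in the experiments there.

> **Algorithm 1 (RS-RNM).** Input: $x_0$, $c_1>1$, $c_2>0$, $\alpha\in(0,1/2]$, $\beta\in(0,1)$. At the current point $x$, with $g=\nabla f(x)\ne0$ and $H=\nabla^2f(x)$:
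> 1. Draw a new $P$ and form $S=PHP^\top$.
> 2. Set $\eta=c_1\lambda_{\min}(S)_-+c_2\|g\|^{1/2}$ and $M=S+\eta I_s$.
> 3. Set $v=M^{-1}Pg$ and $d=-P^\top v$.
> 4. Take the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x)-f(x+td)\ge-\alpha t\,g^\top d$, and move to $x^+=x+td$.

If $g=0$, we set $x^+=x$. When we study a single iteration, $x$ is fixed and expectations are over $P$. We write
$$G=\|g\|,\quad G^+=\|\nabla f(x^+)\|,\quad B=P^\top M^{-1}P,\quad\mu=g^\top Bg,\quad\tilde g=g+Hd.$$
Thus $d=-Bg$ and $\mu=-g^\top d=d^\top Hd+\eta\|v\|^2$.

By rotation invariance, we may use coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$. We denote the coordinates of $g$ by $g_j$ and put $\nu=(\lambda_n)_-$.

Changing the sign of a column of $P$ preserves both $M$ and the law of $P$. Hence $\mathbb EB$ is diagonal, and
$$\mathbb E\mu=\sum_jb_jg_j^2,\qquad b_j=\mathbb EB_{jj}.\tag{3.1}$$

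## 4. Global convergence properties

Fix $\varepsilon\in(0,1/2]$ and $L\ge\ell_1\ge\dots\ge\ell_{n-1}\ge\sqrt\varepsilon$. Set $\ell_n=\ell_{n+1}=\sqrt\varepsilon$.

**Assumption 4.1.** The Hessian of $f$ is $L_H$-Lipschitz continuous, and $f(x_0)-\inf f\le\Delta$. At every point, $\|\nabla^2f\|\le L$ and $\lambda_j\le\ell_j$ for $j=1,\dots,n-1$.

We do not assume that $\lambda_n\le\ell_n$. The choice $\ell_1=\dots=\ell_{n-1}=L$ therefore gives the usual smooth class. Define
$$T=\min\{k:\|\nabla f(x_k)\|\le\varepsilon\},\qquad K_\varepsilon=K(\ell_s,\ell_{s+1},\ell_{s+2}),$$
$$\omega=1+\log\frac{\ell_{s+1}}{\ell_{s+2}},\qquad\varphi=\frac{\varepsilon^2}{K_\varepsilon}=\frac{\omega\varepsilon^2}{\sqrt{\ell_s\ell_{s+1}}}\le\varepsilon^{3/2}.$$
Our goal is to show that an iteration makes progress of order $\varphi$ on average.

Assumption 4.1 holds throughout this section. The positive constants $c,C$ may change from line to line and depend only on $n,s,L_H,c_1,c_2,\alpha,\beta$. The constants $c',C'$ may also depend on $L$ and $\Delta$.

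### 4.1. Decrease in one iteration

The step size argument in the first lemma is adapted from [7, 14].

**Lemma 4.2.** Let $G>0$.

1. We have $M\succeq c_2\sqrt G\,I_s$, $\|SM^{-1}\|\le C$, $\eta\le c_1\nu\|P\|^2+c_2\sqrt G$, and $\|d\|^2\le R^2\mu/(c_2\sqrt G)$.
2. If $L_HR^2\|d\|\le3c_2\sqrt G$, then $t=1$. If $t<1$, then $G^{3/2}\le CR^6\mu$. In all cases $t\ge cR^{-4}$.
3. For $|k|\le6$ and fixed $y$, we have $c\,\mathbb E[y^\top By]\le\mathbb E[R^ky^\top By]\le C\,\mathbb E[y^\top By]$.

In particular, $f(x)-\mathbb Ef(x^+)\ge c\,\mathbb E\mu$.

*Proof.* Part 1 follows from $\lambda_{\min}(M)\ge(c_1-1)\lambda_{\min}(S)_-+c_2\sqrt G\ge(1-1/c_1)\eta$ and $\mu=v^\top Mv$.

For $t'\in(0,1]$, Taylor's theorem gives
$$f(x+t'd)-f(x)\le-t'\mu+\tfrac12t'^2(\mu-\eta\|v\|^2)+\tfrac16L_Ht'^3\|d\|^3.\tag{4.1}$$
Since $\alpha\le1/2$ and $\|d\|\le R\|v\|$, the step $t'$ is accepted whenever $L_Ht'R^2\|d\|\le3c_2\sqrt G$. Together with part 1, this proves the first two claims of part 2. Part 1 and $\mu\le G\|d\|$ give $\|d\|\le R^2\sqrt G/c_2$, which proves the third.

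For part 3, write $P=r\Theta$, where $r=\|P\|_F$ is independent of $\Theta$. The matrix $B(P)$ is $B(\Theta)$ with $c_2$ replaced by $c_2/r^2$. Hence $\min(1,r^2)B(\Theta)\preceq B(P)\preceq\max(1,r^2)B(\Theta)$, and we integrate over $r$.

The last assertion follows from $f(x)-f(x^+)\ge\alpha t\mu$. ∎

We now measure the contribution of rare sketches. Put $\theta_0=\nu+\sqrt G+\ell_{s+2}$, and for $\theta>0$ define
$$m(\theta)=\max\{|g_j|:\lambda_j\le\theta\},\qquad\pi(\theta)=\frac{\theta}{\sqrt{(\ell_s+\theta)(\ell_{s+1}+\theta)}},\qquad\psi(\theta)=\int_\theta^\infty\frac{\pi(u)}{u^2}\,du,$$
with $\max\emptyset=0$. The function $\pi$ is increasing, so
$$\psi(\theta)\ge\frac{\pi(\theta)}\theta,\qquad\pi(\theta)\ge\frac{\min(\theta,\ell_{s+1})}{2\sqrt{\ell_s\ell_{s+1}}}.\tag{4.2}$$

**Lemma 4.3.** Let $G>0$, $\theta\ge\theta_0$ and $\lambda_j\le\theta$. Let $\mathcal E_j$ be the event that $\|p_i\|\le2\sqrt s$ for all $i$ and that some unit vector $w$ satisfies
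$$|w^\top p_j|\ge1,\qquad\sum_i(\lambda_i)_+(w^\top p_i)^2\le3n\theta.$$
Then $\mathbb P(\mathcal E_j)\ge c\pi(\theta)$, and $B_{jj}\ge c/\theta$ on $\mathcal E_j$. Moreover, $\mathbb E\mu\ge c\,m(\theta)^2\psi(\theta)$.

*Proof.* List the indices other than $j$ as $i_1<\dots<i_{n-1}$, so that $\lambda_{i_k}\le\ell_k$. Condition on $p_{i_1},\dots,p_{i_{s-1}}$, which all have norm at most $1$ with probability at least $c$. Take $w$ orthogonal to them. Require that
$$1\le|w^\top p_j|\le\tfrac32,\qquad(w^\top p_{i_k})^2\le\frac\theta{\ell_k+\theta}\quad(s\le k\le n-1),$$
and that the components of these columns orthogonal to $w$ have norm at most $1$. These requirements are independent and imply $\mathcal E_j$. Their probability is at least $c\prod_{k=s}^{n-1}\sqrt{\theta/(\ell_k+\theta)}\ge c\pi(\theta)$, because $\ell_k\le\theta$ for $k\ge s+2$.

On $\mathcal E_j$ we have $\eta\le C\theta$, and so $B_{jj}\ge(w^\top p_j)^2/(w^\top Mw)\ge c/\theta$. This tail bound also holds with any $u\ge\theta$ in place of $\theta$. Integrating it gives $b_j\ge c\psi(\theta)$, and (3.1) finishes the proof. ∎

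### 4.2. A potential function for negative curvature

Lemma 4.3 is weak when $\nu$ is large. In that case we show that the gradient grows along the negative eigenspace, and we count this growth as progress. Define
$$\rho=\max(\nu,\sqrt\varepsilon),\qquad V(x)=\|H_-g\|/\rho\le G.$$
We first show that the sketch feeds other gradient components into the most negative direction.

**Lemma 4.4.** Let $G>0$, $\nu>0$, $\theta\ge\theta_0$, $j<n$ and $\lambda_j\le\theta$. Then $N=\sum_{i<n}B_{ni}g_i$ satisfies $\mathbb P(|N|\ge c|g_j|/\theta)\ge c\pi(\theta)$.

*Proof.* Put
$$S_0=\sum_{i<n}\lambda_ip_ip_i^\top,\qquad z=\sum_{i<n}g_ip_i,\qquad\bar M=S_0+(4c_1sn+c_2)\theta I_s.$$
Drop the condition on $\|p_n\|$ from $\mathcal E_j$. The resulting event depends only on the first $n-1$ columns and is invariant under $p_j\mapsto-p_j$. On it, $\bar M\succ0$ and $p_j^\top\bar M^{-1}p_j\ge c/\theta$.

The number $p_j^\top\bar M^{-1}z$ equals $g_j\,p_j^\top\bar M^{-1}p_j$ plus a term that is odd in $p_j$. Hence, with probability at least $c\pi(\theta)$, this event holds together with $\|\bar M^{-1}z\|\ge c|g_j|/\theta$.

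Fix such columns. Choose an orthonormal eigenbasis of $S_0$, with eigenvalues $\sigma_k$, in which all coordinates $z_k$ are nonnegative. With probability at least $c$, all coordinates of $p_n$ in this basis lie in $[1,2]$. Then $M_0=S_0+\eta I_s$ satisfies
$$0\prec M=M_0-\nu p_np_n^\top\preceq M_0\preceq\bar M.$$
The Sherman–Morrison formula, whose denominator here lies in $(0,1]$, gives
$$N=\frac{z^\top M_0^{-1}p_n}{1-\nu p_n^\top M_0^{-1}p_n}\ge\sum_k\frac{z_k}{\sigma_k+\eta}\ge\|\bar M^{-1}z\|.\qquad∎$$

Next we show that the decrease of $f$ pays for backtracking and for the change of the Hessian.

**Lemma 4.5.** If $G>\varepsilon$, then
$$\mathbb EV(x^+)\ge\mathbb E\min\big(\|H_-\tilde g\|/\rho,\,2^{n+1}G\big)-C\,\mathbb E\mu/\sqrt\varepsilon.$$

*Proof.* Let $a_j=|\lambda_j|+\rho$ and $A=\operatorname{diag}(a_j)$. Suppose first that $t=1$. Let $H'$ and $\rho'$ be the values at $x^+$, and put $\bar\rho=\max(\rho,\rho')$. Both $\|H'-H\|$ and $\bar\rho-\rho$ are at most $L_H\|d\|$.

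Every eigenvalue $\lambda'$ of $H'$ satisfies
$$|\lambda'_--(\lambda_j)_-|\,a_j\le2\bar\rho\,|\lambda'-\lambda_j|.$$
Indeed, if $\lambda_j\le\bar\rho$, then $a_j\le2\bar\rho$. If $\lambda_j>\bar\rho$, the left side vanishes unless $\lambda'<0$, and then it is at most $2\bar\rho\lambda_j$.

Take matrix entries between the eigenbases of $H'$ and $H$. The inequality shows that each entry of $(H'_--H_-)A$ has modulus at most $2\bar\rho\|H'-H\|$. Also $\|H_-A\|(1/\rho-1/\bar\rho)\le2L_H\|d\|$. Therefore $\|(H'_-/\bar\rho-H_-/\rho)A\|\le C\|d\|$. Since $\|\nabla f(x^+)-\tilde g\|\le L_H\|d\|^2/2$ and $\|A^{-1}\tilde g\|\le\|A^{-1}g\|+\|d\|$, we get
$$V(x^+)\ge\|H_-\tilde g\|/\rho-C\|d\|^2-C\|d\|\,\|A^{-1}g\|.$$
If $t<1$, then $V(x^+)\ge0$ and $G\le CR^6\mu/\sqrt\varepsilon$. In both cases, Lemma 4.2 gives
$$V(x^+)\ge\min\big(\|H_-\tilde g\|/\rho,\,2^{n+1}G\big)-CR^6\mu/\sqrt\varepsilon-C\|d\|\,\|A^{-1}g\|.\tag{4.3}$$

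To bound the last term, let $\tilde M=PAP^\top+(\rho+\sqrt G)I_s$ and $q_j=\mathbb E[p_j^\top\tilde M^{-1}p_j]$. From $H\preceq A\preceq H+3\rho I_n$ and Lemma 4.2(1),
$$M\preceq CR^2\tilde M,\qquad\tilde M\preceq CR^2(\rho/\sqrt\varepsilon)M.$$
Lemmas 4.2(3) and 2.1 now give, for all $i$ and $j$,
$$b_j\le C\frac\rho{\sqrt\varepsilon}q_j\le C\frac{a_i}{\sqrt\varepsilon}q_i\le C\frac{a_i}{\sqrt\varepsilon}b_i.$$
Since $\|d\|^2\le\mu\operatorname{tr}B$ and $a_i\ge\sqrt\varepsilon$, it follows that
$$(\mathbb E\|d\|)^2\|A^{-1}g\|^2\le\mathbb E\mu\sum_{i,j}\frac{b_jg_i^2}{a_i^2}\le\frac{C(\mathbb E\mu)^2}\varepsilon.$$
Take expectations in (4.3) and use Lemma 4.2(3). ∎

**Proposition 4.6.** There is a constant $\kappa\in(0,1]$ with the following property. Put $\Psi=f-\kappa\sqrt\varepsilon\,V$ and $W(x)=\Psi(x)-\mathbb E\Psi(x^+)$. For $G>\varepsilon$ and $\theta\ge\theta_0$,
$$W\ge c\,\mathbb E\mu\ge c\,m(\theta)^2\psi(\theta),\tag{4.4}$$
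$$W\ge c\sqrt\varepsilon\,(\nu/\theta)^3\,\pi(\theta)\,m(\theta)\qquad\text{if }\nu\ge\sqrt\varepsilon.\tag{4.5}$$
Moreover,
$$\mathbb E\sum_{k<T}W(x_k)\le\Delta_1:=\Delta+L_H\varepsilon^{3/2}/6.\tag{4.6}$$

*Proof.* Let $y=H_-g/\rho$ and $\tilde y=H_-\tilde g/\rho$. Denote by $\langle\cdot\rangle$ the average over the $2^n$ sign changes of the columns of $P$. Since $\langle B\rangle=\operatorname{diag}(B_{ii})$, we have $\langle\tilde y_i\rangle=(1+|\lambda_i|B_{ii})y_i$. Hence $X:=\langle\|\tilde y\|\rangle-\|y\|$ is nonnegative, and for $y\ne0$,
$$X\ge\sum_i|\lambda_i|B_{ii}y_i^2/\|y\|.\tag{4.7}$$
If one of the $2^n$ values of $\|\tilde y\|$ exceeds $2^{n+1}G$, then $\langle\min(\|\tilde y\|,2^{n+1}G)\rangle\ge2G\ge\|y\|+G$. Otherwise this average equals $\|y\|+X$. Lemma 4.5 thus gives
$$\mathbb EV(x^+)-V(x)\ge\mathbb E\min(X,G)-C\,\mathbb E\mu/\sqrt\varepsilon.$$
By Lemma 4.2, a small constant $\kappa$ yields $W\ge c\,\mathbb E\mu+\kappa\sqrt\varepsilon\,\mathbb E\min(X,G)$. With Lemma 4.3, this proves (4.4).

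For (4.5), let $\rho=\nu$ and $m=m(\theta)>0$. As $m\le G$ and $\nu\le\theta$, it suffices to show that $X\ge c(\nu/\theta)^3m$ with probability at least $c\pi(\theta)$. Let $j$ attain the maximum defining $m$. We have $y_n=g_n$ and $\tilde y_n=(1+\nu B_{nn})g_n+\nu N$, and $N$ is odd in $p_n$. Hence $\langle\|\tilde y\|\rangle\ge2^{-n}\nu|N|$. If $j<n$, Lemma 4.4 provides a constant $c_*\le1$ such that $\langle\|\tilde y\|\rangle\ge2c_*\nu m/\theta$ with probability at least $c\pi(\theta)$. We distinguish two cases.

- Suppose $\|y\|<c_*\nu m/\theta$. Then $j\ne n$, and $X\ge c_*\nu m/\theta$ on the event just described.
- Otherwise, choose $i$ with $|y_i|\ge\|y\|/\sqrt n$. Then $\lambda_i<0$, and $|y_i|\le|\lambda_i|m/\nu$ gives $|\lambda_i|\ge\nu\|y\|/(m\sqrt n)$. On $\mathcal E_i$, (4.7) gives $X\ge c\nu\|y\|^2/(\theta m)\ge c(\nu/\theta)^3m$.

Finally, let $\hat g$ be the projection of $g$ on the negative eigenspace, so that $V\le\|\hat g\|$. A step of length $\sqrt\varepsilon$ along $-\hat g$ shows that $\inf f\le f(x)-\sqrt\varepsilon\|\hat g\|+L_H\varepsilon^{3/2}/6$. Hence $\inf f-L_H\varepsilon^{3/2}/6\le\Psi\le f$ everywhere. Telescoping gives (4.6). ∎

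### 4.3. Global iteration complexity

Proposition 4.6 is useful when the gradient has a sizeable component along small eigenvalues. We now show that otherwise the gradient shrinks, or the method has a chance to stop.

**Lemma 4.7.** Let $G>\varepsilon$, $\theta>0$ and $\theta\ge\lambda_{s+1}$. There is a random $Y\ge1$ with $\mathbb E\log Y\le C$ such that
$$G^+\le Y\Big(m(\theta)+\frac{|\lambda_{s+1}|+\nu+\sqrt G}{\theta}\,G+\frac\mu{\sqrt\varepsilon}\Big).$$

*Proof.* Let $J=\{1,\dots,s\}$. Define $u\in\mathbb R^s$ by requiring, for $j\in J$, that $p_j^\top u=g_j/\lambda_j$ if $\lambda_j>\theta$, and $p_j^\top u=0$ otherwise. Put $z=g-HP^\top u$. Then
$$\|u\|\le\|P_J^{-1}\|G/\theta,\qquad\|z\|\le\sqrt n\,m(\theta)+(|\lambda_{s+1}|+\nu)R\|u\|.$$
From $Pg=Mu+Pz-\eta u$ we obtain
$$\tilde g=z-HP^\top M^{-1}(Pz-\eta u).$$
Here $\eta\le CR^2(\nu+\sqrt G)$ and $\|HP^\top M^{-1}\|\le Y_0\|SM^{-1}\|\le CY_0$, where $Y_0$ is given by Lemma 2.3. Since $g+tHd=(1-t)g+t\tilde g$, Lemma 4.2 gives
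$$G^+\le\|\tilde g\|+G\,\mathbf 1_{\{t<1\}}+\tfrac12L_H\|d\|^2\le\|\tilde g\|+CR^6\mu/\sqrt\varepsilon.$$
We may therefore take $Y=CR^6Y_0(1+\|P_J^{-1}\|)$. ∎

Call $x$ *active* if $G>\varepsilon$ and $\lambda_n\le\sqrt{20L_HG}$. At an active point,
$$|\lambda_j|\le C(\nu+\sqrt G+\ell_j)\qquad(1\le j\le n).\tag{4.8}$$

**Lemma 4.8.** Let $U(x)=(\log(G/(\omega\varepsilon)))_+$. There is a constant $\Gamma\ge1$ such that, at every active point,
$$\mathbb EU(x^+)-U(x)\le\frac{CW}\varphi+\begin{cases}-1&\text{if }G>\Gamma\omega\varepsilon,\\ C&\text{otherwise.}\end{cases}$$

*Proof.* Take $\theta=\Gamma(\nu+\sqrt G+\ell_{s+1})$. For large $\Gamma$, (4.8) and Lemma 4.7 give $G^+\le Ge^\zeta$, where
$$e^\zeta=C_1Y\Big(\frac1\Gamma+\frac{m(\theta)}G+\frac\mu{\sqrt\varepsilon\,G}\Big)\ge\frac1\Gamma.$$
Neither $C_1\ge1$ nor the bound on $\mathbb E\log Y$ depends on $\Gamma$. Fix $\Gamma$ so large that $\mathbb E\log(2C_1Y/\Gamma)\le-1$ at all active points. Note that $\mathbb E\mu/\varepsilon^{3/2}\le CW/\varphi$ by (4.4).

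If $G\le\Gamma\omega\varepsilon$, then $U(x^+)\le\log(2\Gamma C_1Y)+\mu/\varepsilon^{3/2}$, and the claim follows.

Let $G>\Gamma\omega\varepsilon$. We claim that $m(\theta)>G/\Gamma$ implies
$$W\ge c\,\varepsilon G/\sqrt{\ell_s\ell_{s+1}}\ge c\varphi.$$
If $\nu\le\sqrt G+\ell_{s+1}$, then $\theta\le4\Gamma\ell_{s+1}\sqrt{G/\varepsilon}$, and this follows from (4.4) and (4.2). Otherwise $\nu\ge\sqrt\varepsilon$ and $\theta\le2\Gamma\nu$, and it follows from (4.5) and (4.2).

As $m(\theta)\le G$, we conclude that $m(\theta)/G\le1/\Gamma+CW/\varphi$ in all cases. Jensen's inequality then gives $\mathbb E\zeta\le-1+CW/\varphi$. Finally, $U(x)+\zeta\ge0$, so $U(x^+)\le U(x)+\zeta$. ∎

**Lemma 4.9.** At an active point with $G\le\Gamma\omega\varepsilon$, either $W\ge c\varphi$ or $\mathbb P(G^+\le\varepsilon)\ge c'\varepsilon\,\omega^{-s-1}$.

*Proof.* Let $\delta\le1/2$ be a small constant, chosen in Steps 2 and 3. In this proof $C$ does not depend on $\delta$, while $c_\delta$, $C_\delta$ and $c'$ may. Put $\theta_1=\omega\theta_0/\delta$ and $\theta_2=\omega\theta_1/\delta$.

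*Step 1: reduction.* If $\mathbb E\mu>\delta\varepsilon^{3/2}$, then $W\ge c_\delta\varphi$. Suppose next that $m(\theta_2)>\delta\varepsilon$. Let
$$\ell_*=\sqrt{\ell_{s+1}\ell_{s+2}}=\ell_{s+1}e^{-(\omega-1)/2}\ge\sqrt\varepsilon\,e^{(\omega-1)/2}.$$
Then $\theta_2\le C_\delta\omega^3\max(\nu,\ell_*)$.

If $\nu\le\ell_*$, then $\theta_2\le C_\delta\ell_{s+1}e^{-\omega/4}$. Integrating from this bound up to $C_\delta\ell_{s+1}$ gives $\psi(\theta_2)\ge c_\delta\omega/\sqrt{\ell_s\ell_{s+1}}$, so $W\ge c_\delta\varphi$ by (4.4). If $\nu>\ell_*$, then (4.5) and (4.2) give
$$W\ge c_\delta\,\omega^{-9}e^{\omega/2}\varepsilon^2/\sqrt{\ell_s\ell_{s+1}}\ge c_\delta\varphi.$$
We may thus assume that $m(\theta_2)\le\delta\varepsilon$ and $\mathbb E\mu\le\delta\varepsilon^{3/2}$.

*Step 2: the case $\lambda_{s+1}\le\theta_1$.* Lemma 4.7 with $\theta=\theta_2$ gives $G^+\le Y(C\delta\varepsilon+\mu/\sqrt\varepsilon)$. By Markov's inequality, $Y\le C$ and $\mu\le4\delta\varepsilon^{3/2}$ both hold with probability at least $1/2$. Then $G^+\le\varepsilon$ if $\delta$ is small.

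*Step 3: the case $\lambda_{s+1}>\theta_1$.* We reduce stopping to one scalar condition. Let $J=\{1,\dots,s+1\}$ and let $F$ be its complement. By (4.8), $|\lambda_j|\le C\theta_0$ for $j\in F$. Hence $\|g_F\|\le C\delta\varepsilon$ for small $\delta$. The event
$$\mathcal G=\{P_JP_J^\top\succeq I_s,\ \|P\|_F\le2\sqrt s\}$$
has probability at least $c$. On it, for small $\delta$,
$$S\succeq\tfrac12\theta_1I_s,\qquad\eta=c_2\sqrt G,\qquad\|v\|+\|d\|\le C\delta\varepsilon/\theta_0\le C\delta\sqrt\varepsilon.$$
Thus $t=1$ by Lemma 4.2, $G^+\le\|\tilde g\|+\varepsilon/2$, and $\|\tilde g_F\|\le C\delta\varepsilon$. Since $P\tilde g=\eta v$, we also have $\|P_J\tilde g_J\|\le C\delta\varepsilon$. For a unit vector $w\in\ker P_J$ and $\xi=w^\top\tilde g_J$, it follows that
$$\|\tilde g_J-\xi w\|\le C\delta\varepsilon,\qquad\|\tilde g\|\le|\xi|+C\delta\varepsilon.\tag{4.9}$$

Let $H_J=\operatorname{diag}(\lambda_j)_{j\in J}$ and $y=\lambda_{s+1}H_J^{-1}w$. Since $\tilde g_J-g_J=-H_JP_J^\top v$, we have $y^\top\tilde g_J=y^\top g_J$. The matrix $\lambda_{s+1}H_J^{-1}$ is a contraction that fixes the coordinate vector $e_{s+1}$. So if $w$ is within $\delta\varepsilon/G$ of $\pm e_{s+1}$, the same holds for $y$. By (4.9), with the corresponding sign,
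$$|\xi\,y^\top w\mp g_{s+1}|\le C_2\delta\varepsilon,\qquad y^\top w\ge w_{s+1}^2\ge\tfrac14,\tag{4.10}$$
where $C_2$ does not depend on $\delta$.

Let $\mathcal A$ be the part of $\mathcal G$ on which $w$ can be chosen within $\delta\varepsilon/G$ of $e_{s+1}$. Given $\mathcal G$, the line $\ker P_J$ is uniformly distributed. Hence $\mathbb P(\mathcal A)\ge c_\delta\omega^{-s}$.

For $u\in[0,1]$, let $Q_u$ rotate coordinates $s$ and $s+1$ by the fraction $u$ of a half turn. Fix $P\in\mathcal A$. The matrices $PQ_u^\top$ lie in $\mathcal G$ and have kernel vectors $Q_uw$, which define a continuous function $\xi(u)$. The estimate (4.10) holds at $u=0$ and $u=1$, with opposite signs.

If $|g_{s+1}|\le C_2\delta\varepsilon$, then $|\xi(0)|\le8C_2\delta\varepsilon$. Otherwise $\xi(0)$ and $\xi(1)$ have opposite signs, and $\xi$ vanishes somewhere. In both cases, for small $\delta$, (4.9) gives some $u$ with $\|\tilde g(u)\|\le\varepsilon/4$.

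Along this path $\eta$ is constant and $\|M^{-1}\|\le C/\sqrt\varepsilon$. Differentiating $\tilde g=g-HP^\top M^{-1}Pg$ gives
$$\|\partial_u\tilde g\|\le CLG(\varepsilon^{-1/2}+L/\varepsilon)\le C'\omega.$$
Hence $\|\tilde g(u)\|\le\varepsilon/2$, and so $G^+\le\varepsilon$, on an interval of length at least $c'\varepsilon/\omega$. Each $PQ_u^\top$ has the law of $P$. Fubini's theorem therefore gives $\mathbb P(G^+\le\varepsilon)\ge c'\mathbb P(\mathcal A)\,\varepsilon/\omega$. ∎

It remains to treat the points that are not active.

**Lemma 4.10.** Suppose that $f(x)\le f(x_0)$, $G>\varepsilon$ and $\lambda:=\lambda_n>\sqrt{20L_HG}$. Then RS-RNM started at $x$ satisfies $\mathbb ET\le C'\varepsilon^{-1/2}\log(1/\varepsilon)$.

*Proof.* On the closed ball $\mathcal B$ of radius $\lambda/(2L_H)$ about $x$, we have $\nabla^2f\succeq(\lambda/2)I_n$. Hence $f\ge f(x)-G^2/\lambda$ on $\mathcal B$. Also, $\Omega=\{y\in\mathcal B:f(y)\le f(x)\}$ lies within distance $4G/\lambda<\lambda/(5L_H)$ of $x$.

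Let $d\ne0$ and $\mu$ be computed at some $y\in\Omega$, and put $t'=\min(1,\lambda/(4L_H\|d\|))$. Then $y+t'd\in\mathcal B$ and $\mu\ge\lambda\|d\|^2/2$. By (4.1),
$$f(y+t'd)\le f(x)-\tfrac5{24}\lambda t'^2\|d\|^2.$$
Thus $t'\|d\|\le3G/\lambda<\lambda/(4L_H)$, which forces $t'=1$. All iterates therefore remain in $\Omega$.

Let $G_k=\|\nabla f(x_k)\|$, so that $G_k^2\le2L\Delta$, and let $e_k=\mathbb Ef(x_k)-\min_{\mathcal B}f$. Apply Lemma 4.2, Lemma 4.3 with $\theta=2L+\sqrt{G_k}$, and strong convexity. They give
$$e_{k+1}\le e_k-c'\,\mathbb EG_k^2\le(1-c'\lambda)e_k.$$
Hence $\mathbb P(T>k)\le\mathbb EG_k^2/\varepsilon^2\le C'\varepsilon^{-2}e^{-c'\lambda k}$. Since $\lambda\ge c\sqrt\varepsilon$, summing the minimum of this bound and $1$ proves the lemma. ∎

We can now prove the upper bound.

**Theorem 4.11.** Under Assumption 4.1, RS-RNM satisfies
$$\mathbb ET\le C\,\frac{\Delta K_\varepsilon}{\varepsilon^2}+C'\,\frac{\log^{s+1}(1/\varepsilon)}{\varepsilon}.$$

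*Proof.* Let $T'\le T$ be the first index at which the iterate is not active. Among the indices $k<T'$, let $N_1$ count those with $\|\nabla f(x_k)\|>\Gamma\omega\varepsilon$, and let $N_2$ count the others.

The conditional probabilities of stopping at the next step, summed over $k<T$, have expectation at most $1$. Lemma 4.9 and (4.6) therefore give
$$\mathbb EN_2\le C\Delta_1/\varphi+C'\omega^{s+1}/\varepsilon.$$
Sum Lemma 4.8 over $k<\min(T',k_0)$, use $U\ge0$, and let $k_0\to\infty$. This gives
$$\mathbb EN_1\le U(x_0)+C\Delta_1/\varphi+C\,\mathbb EN_2.$$
By the strong Markov property, Lemma 4.10 bounds $\mathbb E(T-T')$. To conclude, note that $\omega+U(x_0)\le C'\log(1/\varepsilon)$ and $\Delta_1/\varphi\le\Delta K_\varepsilon/\varepsilon^2+C'\varepsilon^{-1/2}$. ∎

Since $K_\varepsilon\ge\sqrt\varepsilon$, the second term is of lower order for every choice of the $\ell_j$.

### 4.4. Impossibility of a better bound

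The matching lower bound holds on a convex function, and it applies to other step rules too.

**Theorem 4.12.** Let $\varepsilon$ be small enough in terms of $\Delta$ and $L_H$. There is a convex function with bounded level sets, satisfying Assumption 4.1, on which RS-RNM obeys
$$\mathbb P\big(T\ge c\Delta K_\varepsilon/\varepsilon^2\big)\ge\tfrac12.$$
The same holds for every method whose steps $\sigma_k=x_{k+1}-x_k$ on this function lie in $\operatorname{Range}(P_k^\top)$ and satisfy, for a fixed $\alpha>0$,
$$f(x_k)-f(x_{k+1})\ge\alpha\big(\sigma_k^\top\nabla^2f(x_k)\sigma_k+\|\sigma_k\|^3\big).\tag{4.11}$$

*Proof.* Let $D=\Delta/(4\varepsilon)$. Define $h$ by
$$h(0)=0,\qquad h'(0)=-2\varepsilon,\qquad h''(u)=\min\big(L_H(u-D)_+,\sqrt\varepsilon\big).$$
For small $\varepsilon$, we have $\min h\ge-2\varepsilon(D+(2+1/L_H)\sqrt\varepsilon)\ge-3\Delta/4$. Starting from the origin, take
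$$f(y)=\tfrac12\sum_{j<n}\ell_jy_j^2+h(y_n).$$
This function has the stated properties.

Let $k_*$ be the first index at which the last coordinate of $x_k$ exceeds $D$. For $k<k_*$, the gradient has norm at least $2\varepsilon$ and the Hessian is $H=\operatorname{diag}(\ell_1,\dots,\ell_{n-1},0)$. Hence $T\ge k_*$. Put $\delta_k=f(x_k)-f(x_{k+1})$ and $u_k=|e_n^\top\sigma_k|$. Then $\sum_k\delta_k\le\Delta$, and $\sum_{k<k_*}u_k\ge D$ whenever $k_*$ is finite.

Let $Z_k$ be the variable of Lemma 2.2 for the matrix $P_k$ and $a_j=\ell_j$. As $\ell_j\le\tau_j\le n\ell_j$, we have $\mathbb EZ_k\le C/K_\varepsilon$.

Consider RS-RNM at an index $k<k_*$. From $S+\sqrt\varepsilon\,p_np_n^\top\preceq CR^2M$ we get $B_{nn}\le CR^2Z_k$. Lemma 4.2(3) then gives $b_n\le C/K_\varepsilon$. Moreover,
$$u_k^2=t^2(e_n^\top Bg)^2\le B_{nn}\,t\mu\le B_{nn}\delta_k/\alpha.$$
If $T\le k_0$, the Cauchy–Schwarz inequality shows that the sum of $B_{nn}$ over $k<\min(k_*,k_0)$ is at least $\alpha D^2/\Delta$. By Markov's inequality,
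$$\mathbb P(T\le k_0)\le\frac{Ck_0\varepsilon^2}{\Delta K_\varepsilon},\tag{4.12}$$
which proves the first claim.

For a method satisfying (4.11), the Cauchy–Schwarz inequality gives $u_k^2\le Z_k(\sigma_k^\top H\sigma_k+\sqrt\varepsilon\,u_k^2)$. If $\sqrt\varepsilon\,u_k^2\le\sigma_k^\top H\sigma_k+\|\sigma_k\|^3$, then $u_k^2\le2Z_k\delta_k/\alpha$. Otherwise $u_k<\sqrt\varepsilon$ and $1\le2\sqrt\varepsilon\,Z_k$, so $u_k\le2\varepsilon Z_k$. Hence $T\le k_0$ implies
$$D\le\Big(\frac{2\Delta}\alpha\sum_{k<k_0}Z_k\Big)^{1/2}+2\varepsilon\sum_{k<k_0}Z_k.$$
This forces $\sum_{k<k_0}Z_k\ge c\Delta/\varepsilon^2$, and (4.12) follows again. ∎

Condition (4.11) covers the subspace cubic Newton method [10] with Gaussian subspaces. Indeed, a minimizer of $g^\top\sigma+\frac12\sigma^\top H\sigma+\frac{\bar L}6\|\sigma\|^3$ over a subspace satisfies $-g^\top\sigma=\sigma^\top H\sigma+\frac{\bar L}2\|\sigma\|^3$. For $\bar L\ge L_H$, it therefore decreases $f$ by at least $\frac12\sigma^\top H\sigma+\frac{L_H}3\|\sigma\|^3$.

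**Corollary 4.13.** Let $\varepsilon\le c'$. Then the supremum of $\mathbb ET$ over all functions satisfying Assumption 4.1 lies between $c\Delta K_\varepsilon/\varepsilon^2$ and $C\Delta K_\varepsilon/\varepsilon^2$. For $\ell_1=\dots=\ell_{n-1}=L$,
$$K_\varepsilon=\begin{cases}L^{1/2}\varepsilon^{1/4}&\text{if }s=n-1,\\ L/(1+\log(L/\sqrt\varepsilon))&\text{if }s=n-2,\\ L&\text{if }s\le n-3.\end{cases}$$

*Proof.* Combine Theorems 4.11 and 4.12, and recall that $\ell_n=\ell_{n+1}=\sqrt\varepsilon$. ∎

**Remark 4.14.** Suppose that $f(x)=f_0(Ex)$, where $E\in\mathbb R^{r\times n}$ has orthonormal rows and $s<r$. Then $Ex_k$ is the RS-RNM sequence for $f_0$ with the Gaussian matrices $P_kE^\top$, and the gradient norms agree. For such functions, Corollary 4.13 holds with $r$ in place of $n$, and the constants do not depend on $n$.

**Remark 4.15.** RNM is Algorithm 1 with $P=I_n$. Run it from the origin on $a\cos y_1+h(y_n)$, with $h$ as above and $a=\min(L,L_H,\Delta/8)$. This function is in the class with $\ell_1=\dots=\ell_{n-1}=L$. The first coordinate stays at $0$, so $\eta\ge c_1a$, and each step has length at most $2\varepsilon/(c_1a)$ while $y_n\le D$. RNM thus needs at least $c_1a\Delta/(8\varepsilon^2)$ iterations. RS-RNM with $s=n-1$ needs $O(\varepsilon^{-7/4})$ in expectation on the whole class.

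## 5. Local convergence

The function $K$ also governs the local rate. Here the constants are explicit and do not depend on $n$.

**Theorem 5.1.** Let $f$ have a Lipschitz continuous Hessian. Let $\bar x$ be a local minimizer at which $\bar H=\nabla^2f(\bar x)$ has eigenvalues $a_1\ge\dots\ge a_n>0$. Put $\bar K=K(\tau_s,\tau_{s+1},\tau_{s+2})$, with $\tau_j$ as in Lemma 2.2. Then
$$\limsup_{x\to\bar x}\frac{\mathbb Ef(x^+)-f(\bar x)}{f(x)-f(\bar x)}=1-\bar\kappa,\qquad\text{where}\quad\frac{a_n}{25\bar K}\le\bar\kappa\le\frac{5s\,a_n}{\bar K}.$$

*Proof.* Near $\bar x$ we have $a_n\|d\|^2/2\le\mu\le G\|d\|$. Hence $\|d\|\le2G/a_n$ and $\mu\le2G^2/a_n$ for every $P$. In particular $x^+$ stays near $\bar x$, and the relative decrease $(f(x)-f(x^+))/(f(x)-f(\bar x))$ lies in $[0,1]$.

Let $x\to\bar x$ along a sequence with $g/G\to u$. Every unit vector $u$ arises in this way. Fix $P$ of full rank. Lemma 4.2(2), which uses only the Lipschitz continuity of the Hessian, shows that eventually $t=1$. Also $B\to\bar B=P^\top(P\bar HP^\top)^{-1}P$. By Taylor's theorem and $\bar B\bar H\bar B=\bar B$, the relative decrease tends to $u^\top\bar Bu/u^\top\bar H^{-1}u$.

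By dominated convergence and sign symmetry, its expectation tends to
$$\frac{\sum_jq_ju_j^2}{\sum_ju_j^2/a_j},$$
where $q_j=\mathbb E\bar B_{jj}$ in an eigenbasis of $\bar H$. The minimum over $u$ is $\min_ja_jq_j$, which equals $a_nq_n$ by Lemma 2.1. Lemma 2.2 finishes the proof. ∎

**Remark 5.2.** The lower bound on $\bar\kappa$ is at least $\sqrt{\tau_s/\tau_{s+1}}/(25s)$ times the guarantees of [5, 13] recalled in Section 2.1. For fixed $n$ and $s$, this factor is unbounded. On flat spectra, the guarantee of [5] is better by a factor of order $s$.

## 6. Conclusions

We determined the order of the worst-case expected iteration complexity of RS-RNM for every $s<n$ and every profile of bounds on the Hessian eigenvalues. On the usual smooth class, the bound $O(\varepsilon^{-2})$ of [7] has the right order precisely when at least three dimensions are left out. With one or two left out, rare sketches give the better orders $\varepsilon^{-7/4}$ and $\varepsilon^{-2}/\log(1/\varepsilon)$. The subspace cubic Newton method cannot improve on these orders with the same subspaces.

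Two quantitative questions remain open. We did not optimize the dependence of the global constants on $n$ and $s$, and our two local bounds differ by a factor of order $s$.
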